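\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\N}{\mathrm{N}}

\title{\bf Posterior Robustness in Contamination Models:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian linear regression can be protected from outliers by mixing the normal likelihood with a heavy-tailed density that does not depend on the parameters. Hamura, Irie and Sugasawa proved that the resulting posterior is robust to any number of outliers under a moment condition on the scale, even when the prior for the coefficients is unbounded and has polynomial tails. Their proof classifies the residuals one by one and takes several pages. We derive the same theorem from one elementary inequality for the marginal likelihood of a normal linear model. The argument uses a single threshold and no interchange of limit and integral. It also gives a rate of convergence in total variation and in Kullback--Leibler divergence.
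\end{abstract}

\section{Introduction}

The question of when a posterior distribution discards extreme observations has been studied for decades \citep{ohagan1979,op2012}. A posterior is called robust if, as the outliers move to infinity, it approaches the posterior computed from the other observations. The limit of the likelihood is usually easy to find, and the difficulty lies in the normalizing constant.

For the regression model
\begin{equation}\label{eq:scaled}
y_i\sim f\big((y_i-x_i^\top\beta)/\sigma\big)/\sigma,\qquad i=1,\dots,n,
\end{equation}
robustness was established by \citet{gagnon2020} and \citet{his2022} for log-regularly varying $f$, following \citet{desgagne2015}. \citet{his2024} turned to the contamination model
\begin{equation}\label{eq:model}
y_i\sim(1-s)\,\N(y_i\mid x_i^\top\beta,\sigma^2)+s f_1(y_i),\qquad i=1,\dots,n,
\end{equation}
a variant of the model of \citet{box1968} in which $f_1$ is free of $(\beta,\sigma)$. Their main theorem allows Student-$t$ tails for $f_1$, shrinkage priors for $\beta$, and any proportion of outliers. Its proof compares the outlying residuals, the non-outlying residuals and the coefficients with three different thresholds. This leads to a nested covering of $\R^p$, which is justified by a series of rank reductions and whose pieces are then estimated case by case.

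Simpler arguments have been sought for model (\ref{eq:scaled}). \citet{hamura2023} streamlined the covering method for a log-Pareto error density, and \citet{gagnon2025} replaced it with a tail bound for normal or sub-exponential priors on $\beta$. \citet{arashi2026} proved a multivariate counterpart of the result for (\ref{eq:model}), using a prior with Gaussian tails for the coefficients. All three works restrict the number of outliers. Moreover, a tail bound for $\|\beta\|$ alone does not give the theorem of \citet{his2024}. In the notation of Section~\ref{sec:model}, $l$ outliers of size $\omega$ contribute a factor of about $\omega^{l(1+\alpha)}$, while the event $\|\beta\|\ge\omega$ may have prior probability of order $\omega^{-\nu}$ with $\nu$ only slightly above $\alpha$.

We give a short proof of the full theorem. Write the likelihood as a sum over the set $S$ of observations assigned to the normal component, and suppose that $S$ has $m$ elements, at least one of which is an outlier. For every $\beta$, either the residual vector on $S$ has length at least of order $\omega$, or $m$ of the coefficients are at least of order $\omega$. The likelihood is small in the first case and the prior is small in the second. Both cases contribute $O(\sigma^u/\omega^{m+u})$ for any $u\in[0,m\nu]$, and a suitable choice of $u$ gives the theorem.

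Some ingredients come from earlier work. The sum over $S$ goes back to \citet{box1968} and is also used by \citet{his2024}. The latter authors observed that fitting $l$ outliers forces $l$ coefficients to be large, and they bounded the prior in those coordinates while integrating the normal factors. Counting the large coordinates needed to reach a set is also familiar in the theory of heavy tails \citep[e.g.,][]{das2019}. The new step is to apply this count to the whole vector $(y_i)_{i\in S}$, without distinguishing outliers from non-outliers. Individual residuals then never have to be examined, and the nested covering, the separate treatment of non-outliers and the dominated convergence argument all become unnecessary.

Section~\ref{sec:model} states the theorem and a corollary on rates, and Section~\ref{sec:example} contains two examples. The Supplementary Material gives the proofs, which use no result from the papers cited above.

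\section{The Model and the Robustness Theorem}\label{sec:model}

Let $y_1,\dots,y_n$ follow (\ref{eq:model}) independently given $(\beta,\sigma)\in\R^p\times(0,\infty)$, where $s\in(0,1)$ is fixed and the prior $\pi(\beta,\sigma)=\pi(\beta\mid\sigma)\pi(\sigma)$ is proper. Partition $\{1,\dots,n\}$ into nonempty sets $\Kc$ of non-outliers and $\Lc$ of outliers, and write
\[
y_i=a_i+b_i\omega,\qquad b_i=0\ \ (i\in\Kc),\qquad b_i\neq0\ \ (i\in\Lc),
\]
with $\omega\to\infty$. Let $X$ be the $n\times p$ matrix with rows $x_i^\top$. For $S\subset\{1,\dots,n\}$, the subscript in $X_S$, $y_S$, $a_S$ and $b_S$ selects the rows in $S$. The notion of robustness presupposes that the target posterior $p(\beta,\sigma\mid y_\Kc)$ exists. Remark~\ref{rem:proper} shows that this is automatic for continuous data.

The conditions on the prior and on $f_1$ are those of \citet{his2024}. For some $M,\nu>0$ and $0<\kappa\le1$,
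\begin{equation}\label{eq:prior}
\pi(\beta\mid\sigma)\le M\prod_{k=1}^p q_\sigma(\beta_k),
\qquad
q_\sigma(r)=\frac1\sigma\,\frac{(|r|/\sigma)^{\kappa-1}}{(1+|r|/\sigma)^{\kappa+\nu}},
\end{equation}
and for some $M'>0$, $\alpha\ge0$ and $\gamma\ge-1$,
\begin{equation}\label{eq:error}
1/f_1(y)\le M'(1+|y|)^{1+\alpha}\{1+\log(1+|y|)\}^{1+\gamma}.
\end{equation}

Those authors also take the explanatory variables to be continuous, and their Lemma~1 assumes the same of $b_\Lc$ and $a_\Kc$. This serves to rule out exact linear relations. We need only the following consequence.
\begin{itemize}
\item[(G)] If $S\not\subset\Kc$, then $b_S$ is not a linear combination of fewer than $|S|$ columns of $X_S$.
\end{itemize}
For every $b$, condition (G) holds for Lebesgue-almost every $X$, so it is no additional restriction. Indeed, $b_S\ne0$, and if fewer than $|S|$ columns are appended to $b_S$ one at a time, each new column only has to avoid a proper subspace for the vectors to remain linearly independent. The same argument allows an intercept when the $b_i$, $i\in\Lc$, are distinct, because $b_S$ and $(1,\dots,1)^\top$ are then linearly independent for $|S|\ge2$.

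\begin{thm}[\citealp{his2024}, Theorem 1]\label{thm:main}
Assume (\ref{eq:prior}) and (\ref{eq:error}) with $\nu>\alpha$, and assume that
\begin{equation}\label{eq:moment}
E[\sigma^{|\Lc|\alpha+\rho}]<\infty
\end{equation}
under the prior for some $\rho>0$. Then, for every $X$ satisfying {\rm(G)}, and hence for almost every $X$,
\[
\lim_{\omega\to\infty}p(\beta,\sigma\mid y)=p(\beta,\sigma\mid y_\Kc)
\qquad\text{for all }(\beta,\sigma)\in\R^p\times(0,\infty).
\]
\end{thm}

Since the proof is a direct estimate, it also bounds the speed of convergence.

\begin{cor}\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, let $\eta=\min\{\nu-\alpha,\rho\}$. The total variation distance between the two posteriors and the divergence
\[
\mathrm{KL}=\int p(\beta,\sigma\mid y_\Kc)\log\frac{p(\beta,\sigma\mid y_\Kc)}{p(\beta,\sigma\mid y)}\,d\beta\,d\sigma
\]
are both $O\big(\omega^{-\eta}(\log\omega)^{|\Lc|(1+\gamma)}\big)$.
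\end{cor}

Table~\ref{tab:scope} compares the scope of the present proof with that of the earlier simplified proofs. No relation among $|\Kc|$, $|\Lc|$ and $p$ is needed here, and no negative moment of $\sigma$ is used.

\begin{table}[ht]
\centering\footnotesize
\caption{Settings covered by simplified proofs. In the second row, the two conditions on the outliers refer to log-regularly and regularly varying errors; the latter give partial robustness only.}\label{tab:scope}
\medskip
\begin{tabular}{lcccc}
\toprule
 & Model & Prior tails for $\beta$ & Prior for $\sigma$ & Outliers\\
\midrule
\citet{hamura2023} & (\ref{eq:scaled}) & polynomial & $E[\sigma^\rho]<\infty$ & $|\Kc|\ge|\Lc|+p$\\
\citet{gagnon2025} & (\ref{eq:scaled}) & sub-exponential & negative moments & $|\Kc|\ge|\Lc|$; $|\Kc|>\alpha|\Lc|$\\
This paper & (\ref{eq:model}) & polynomial & $E[\sigma^{|\Lc|\alpha+\rho}]<\infty$ & any number\\
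\bottomrule
\end{tabular}
\end{table}

\section{Examples}\label{sec:example}

Condition (G) can be checked for a given design. The numerical study of \citet{his2024} uses $x_i=(1,i)^\top$ for $i=1,\dots,5$ and $b=(0,0,0,0,1)^\top$. For $S=\{5\}$, (G) says that $b_5\ne0$. For $S=\{i,5\}$, the vector $(0,1)$ is a multiple of neither $(1,1)$ nor $(i,5)$. For larger $S$, it suffices to note that an affine function of $i$ with two zeros vanishes identically. Their normal--inverse gamma prior, with shape parameter $A$, satisfies (\ref{eq:prior}) for every $\nu$ and has $E[\sigma^r]<\infty$ for all $r<2A$. If $2A>\alpha$, Corollary~\ref{cor:rate} therefore gives $\mathrm{KL}=O(\omega^{-c})$ for every $c<2A-\alpha$. This proves the convergence of KL in the three cases where they observed it by simulation.

The second example shows that the theorem is false without some assumption of general position. Take $p=1$, $x_1=x_2=x_3=1$ and $y=(1,\omega,\omega)^\top$, so that (G) fails for $S=\{2,3\}$. Let $\sigma$ be uniform on $(1,2)$, let $\beta/\sigma$ be standard Cauchy given $\sigma$, and let $f_1(y)=(1+|y|)^{-3/2}/4$. Conditions (\ref{eq:prior})--(\ref{eq:moment}) hold with $\nu=1$ and $\alpha=1/2$. In the representation (\ref{eq:mixture}) below, the region $|\beta-\omega|\le1$ contributes at least a positive multiple of $\omega^{-2}\omega^{3}$ to $I_{\{2,3\}}$. The denominator diverges while the numerator converges, so $p(\beta,\sigma\mid y)\to0$ everywhere.

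\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{A Marginal Likelihood Bound}

\begin{lem}\label{lem:bound}
Assume (\ref{eq:prior}). Let $Z$ be any $m\times p$ matrix, $m\ge1$, with columns $z_1,\dots,z_p$. Let $V\subset\R^m$ be the set of linear combinations of fewer than $m$ columns (including $0$), and let $d(v)$ be the Euclidean distance from $v$ to $V$. For each $u\in[0,m\nu]$ there is a constant $C$ such that
\[
\int_{\R^p}\N_m(v\mid Z\beta,\sigma^2I)\,\pi(\beta\mid\sigma)\,d\beta\le C\,\frac{\sigma^u}{d(v)^{m+u}}
\]
for all $\sigma>0$ and all $v\in\R^m$ with $d(v)>0$.
\end{lem}

\begin{proof}
Put $\delta=d(v)/(1+\sum_k\|z_k\|)$. If $\|v-Z\beta\|<\delta$, then
\[
\Big\|v-\sum_{k:\,|\beta_k|\ge\delta}\beta_kz_k\Big\|<\delta+\delta\sum_k\|z_k\|=d(v).
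\]
The sum on the left is therefore not in $V$, so the columns occurring in it have rank $m$. Hence $\R^p$ is covered by the sets
\[
D_0=\{\beta:\|v-Z\beta\|\ge\delta\},\qquad
D_B=\{\beta:|\beta_k|\ge\delta\text{ for all }k\in B\},
\]
where $B$ ranges over the $m$-element subsets of $\{1,\dots,p\}$, if any, for which $Z_B=(z_k)_{k\in B}$ is invertible. It suffices to bound the integral over each set by a constant times $\sigma^u/\delta^{m+u}$.

On $D_0$, the normal density is at most
\[
\sigma^{-m}e^{-\delta^2/(2\sigma^2)}\le\frac{\sigma^u}{\delta^{m+u}}\,\sup_{r>0}r^{m+u}e^{-r^2/2},
\]
and $\pi(\beta\mid\sigma)$ integrates to at most one.

On $D_B$, put $t=u/m\in[0,\nu]$. For each $k\in B$,
\[
q_\sigma(\beta_k)=\frac{\sigma^t}{|\beta_k|^{1+t}}\,
\frac{(|\beta_k|/\sigma)^{\kappa+t}}{(1+|\beta_k|/\sigma)^{\kappa+\nu}}
\le\frac{\sigma^t}{\delta^{1+t}}.
\]
By (\ref{eq:prior}), the integral over $D_B$ is thus at most
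\[
M\frac{\sigma^u}{\delta^{m+u}}\int_{\R^p}\N_m(v\mid Z\beta,\sigma^2I)\prod_{k\notin B}q_\sigma(\beta_k)\,d\beta
=M\frac{\sigma^u}{\delta^{m+u}}\,\frac{Q^{p-m}}{|\det Z_B|}.
\]
Here we first integrated the normal density over $(\beta_k)_{k\in B}$, which gives $1/|\det Z_B|$. Each remaining coordinate gives $Q=\int_\R q_\sigma(r)\,dr=\int_\R q_1(r)\,dr<\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

For $S\subset\{1,\dots,n\}$, define
\[
g_S(\beta,\sigma)=\pi(\beta,\sigma)\prod_{i\in S}\frac{(1-s)\,\N(y_i\mid x_i^\top\beta,\sigma^2)}{s f_1(y_i)},
\qquad I_S=\int g_S\,d\beta\,d\sigma.
\]
Dividing the $i$th likelihood factor by $sf_1(y_i)$ and multiplying out, we obtain
\begin{equation}\label{eq:mixture}
p(\beta,\sigma\mid y)=\frac{\sum_S g_S(\beta,\sigma)}{\sum_S I_S},
\qquad
p(\beta,\sigma\mid y_\Kc)=\frac{\sum_{S\subset\Kc}g_S(\beta,\sigma)}{\sum_{S\subset\Kc}I_S}.
\end{equation}
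The terms with $S\subset\Kc$ do not depend on $\omega$. It is therefore enough to fix $S$ with $l=|S\cap\Lc|\ge1$ and show that $g_S\to0$ pointwise and that $I_S\to0$.

By (\ref{eq:error}),
\begin{equation}\label{eq:growth}
\prod_{i\in S}\frac1{f_1(y_i)}=O\big(\omega^{l(1+\alpha)}(\log\omega)^{l(1+\gamma)}\big).
\end{equation}
At a fixed $(\beta,\sigma)$, the normal density of an outlier decays faster than any power of $\omega$, so $g_S\to0$.

For $I_S$, apply Lemma~\ref{lem:bound} with
\[
m=|S|,\qquad Z=X_S,\qquad v=y_S,\qquad u=l\alpha+\eta,
\]
where $\eta=\min\{\nu-\alpha,\rho\}>0$. This is allowed because $u\le l\nu\le m\nu$. Also $u\le|\Lc|\alpha+\rho$, so $E[\sigma^u]<\infty$. The set $V$ is a finite union of subspaces, and $b_S\notin V$ by (G). Hence $d(b_S)>0$ and $d(y_S)\ge\omega\,d(b_S)-\|a_S\|$. Integrating the bound of the lemma against $\pi(\sigma)$, and using (\ref{eq:growth}) and $m\ge l$, we conclude that
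\begin{equation}\label{eq:rate}
I_S=O\big(\omega^{-m-u}\,\omega^{l(1+\alpha)}(\log\omega)^{l(1+\gamma)}\big)
=O\big(\omega^{-\eta}(\log\omega)^{|\Lc|(1+\gamma)}\big),
\end{equation}
which tends to zero. \qed

\begin{remark}\label{rem:proper}
Lemma~\ref{lem:bound} also shows that the target posterior exists for continuous data. We have $I_\emptyset=1$. For $\emptyset\ne S\subset\Kc$, the lemma with $u=0$ gives $I_S<\infty$ unless $y_S$ lies in a finite union of proper subspaces. Thus $p(\beta,\sigma\mid y_\Kc)$ exists for every $X$ and almost every $y_\Kc$. The proof above applies to the exceptional values of $y_\Kc$ as well, whenever the target exists.
\end{remark}

\section{Proof of Corollary \ref{cor:rate}}

Let $R=\sum_{S\not\subset\Kc}I_S\big/\sum_{S\subset\Kc}I_S$. By (\ref{eq:mixture}),
\[
p(\beta,\sigma\mid y_\Kc)\le(1+R)\,p(\beta,\sigma\mid y).
\]
It follows that $\mathrm{KL}\le\log(1+R)\le R$. Integrating the same inequality over an event and over its complement shows that the two posterior probabilities of the event differ by at most $R$. By (\ref{eq:rate}), $R$ has the stated order. \qed

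\end{document}
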